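# Identifying the Relevant Nodes in Every Model of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method that finds the nodes needed to answer all the queries about a set of target nodes in any model whose interactions have bounded order, be it discrete, Gaussian or conditional Gaussian. The method runs in polynomial time, and its sample size is polynomial in the number of relevant nodes and logarithmic in the total number of nodes. Neither bound depends on the parameters of the model, and composition, weak transitivity and strict positivity are not assumed. The method rests on an approximate form of composition that we prove for arbitrary potentials: If no potential involves more than $k$ sets of nodes and every $2k$ sets are nearly independent, then all the sets are nearly independent.

## 1 INTRODUCTION

A gene expression database typically has thousands of nodes $\mathbf{U}$ and few cases, and its users care about queries $p(\mathbf{T}|\mathbf{Z}=\mathbf{z})$ for some target nodes $\mathbf{T}$. It pays to discard the nodes that cannot affect any such query before learning a model. Peña et al. (2006) show that the nodes to keep are those linked to $\mathbf{T}$ by a chain of pairwise marginal dependencies, provided that $p$ is strictly positive and satisfies composition and weak transitivity. They ask for a method that also covers conditional Gaussian (CG) distributions, where composition fails. Their work leaves a second question open, namely how many cases are needed. For their method there is no uniform bound even if $p$ is Gaussian, because a target can be almost independent of each of two nodes and yet be well predicted by their difference.

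We answer both questions for all the models whose interactions involve at most $k$ nodes. Our method maintains a partition of $\mathbf{U}$ into clusters. It rescales the data within each cluster, tests up to $2k$ clusters at a time for marginal dependence, merges those found dependent, and repeats. Suppose that $|\mathbf{U}|=n$, that at most $r$ nodes are targets or relevant, and that each node has at most $s$ states or features. We prove that, given

$$m=(rs+1)^{O(k^3)}\,\varepsilon^{-2k-2}\log n$$

cases and $n^{2k+1}m^{O(1)}$ time, the method returns with high probability a subset of the optimal domain that answers every query with mean error at most $2\varepsilon$ (Theorem 5). The interactions may be arbitrarily strong or cancel each other, the covariances may be arbitrarily ill-conditioned or not exist, and the irrelevant nodes may have any distribution. No such guarantee is possible for learning the model. Already for Ising models, recovering the graph takes a number of cases exponential in the strength of the interactions (Santhanam and Wainwright 2012), and learning to sample is cryptographically hard (Risteski and Vuong 2026).

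Several papers address related problems. Geiger and Heckerman (1993) relate relevance to the splitting of $\mathbf{U}$ into independent sets. Nilsson et al. (2007) show that finding the relevant nodes requires exhaustive search in general, and avoid the search by assuming composition and weak transitivity. Mazumder and Hastie (2012) and Kuang et al. (2017) obtain the connected components of penalized Gaussian and Ising estimates by thresholding sample moments. Daskalakis et al. (2019) test whether an Ising model is a product distribution, in symmetrized Kullback-Leibler divergence, with a sample size that in general grows with the largest edge parameter. The efficient learning algorithms of Bresler (2015), Klivans and Meka (2017) and Daskalakis et al. (2025) all restrict the parameters. Our result differs from these in that it is uniform over all the parameter values, and in that it treats discrete and continuous nodes alike. The next section fixes the notation.

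## 2 PRELIMINARIES

Let $\mathbf{U}$ be a set of $n\geq 2$ discrete or continuous random variables, called nodes, with distribution $p$, and let $\emptyset\neq\mathbf{T}\subseteq\mathbf{U}$. A database consists of $m$ independent cases drawn from $p$, and $\hat E$ denotes the average over it. We write $\|p-q\|$ for the total variation distance and $KL(p\|q)$ for the Kullback-Leibler divergence. Recall that $\|p-q\|\leq\sqrt{KL(p\|q)}$, and that $|E_ph-E_qh|\leq 2\|p-q\|$ if $|h|\leq 1$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite. An operation is an arithmetic operation, a comparison or a square root.

For $\mathbf{A}\subseteq\mathbf{U}$, let

$$dep(\mathbf{A})=\|p-p(\mathbf{A})\,p(\mathbf{U}\setminus\mathbf{A})\|.$$

We call $\mathbf{A}$ isolated when $dep(\mathbf{A})=0$. If $\mathbf{A}$ is isolated in $q$, then $dep(\mathbf{A})\leq 3\|p-q\|$ by the triangle inequality. The intersection of two isolated sets is isolated and, thus, there is a smallest isolated set containing $\mathbf{T}$. We denote it by $\mathbf{D}$.

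Every node comes with at most $s$ known real functions, its features. Examples are the indicators of the states of a discrete node, and $x$ and $x^2$ for a continuous node. A monomial of a set of nodes is a product of one feature of each node in the set. The monomial of the empty set is 1. Let $k\geq 2$. A distribution has order $k$ when it has a density $e^H$ wrt a product of $\sigma$-finite measures, one per node, where $H$ is a linear combination of monomials of sets of at most $k$ nodes. The coefficients and the measures are unknown and unrestricted.

We use two results on Vapnik-Chervonenkis (VC) dimension. If a class of sets is indexed by $P$ real parameters and membership can be decided with $Q$ arithmetic operations and comparisons, then its VC dimension is $O(PQ)$ (Goldberg and Jerrum 1995). If a class has VC dimension $\Delta$ then, with probability at least $1-\beta$, the frequency of every set in the class is within $O(\sqrt{(\Delta+\log(1/\beta))/m})$ of its probability (Devroye and Lugosi 2001).

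## 3 IDENTIFYING THE RELEVANT NODES

We allow the evidence in a query to restrict each node $X$ to any measurable set $E_X$, e.g. an interval, or its whole range if $X$ is not observed. Let $E_{\mathbf{Z}}$ be the event that $X\in E_X$ for all $X\in\mathbf{Z}$. We call $\mathbf{A}\supseteq\mathbf{T}$ sufficient when $p(E_{\mathbf{T}}|E_{\mathbf{U}\setminus\mathbf{T}})=p(E_{\mathbf{T}}|E_{\mathbf{A}\setminus\mathbf{T}})$ whenever $p(E_{\mathbf{U}\setminus\mathbf{T}})>0$. Our first theorem says that $\mathbf{D}$ is the optimal domain, and that $dep$ bounds the cost of using another one.

**Theorem 1** *A set $\mathbf{A}\supseteq\mathbf{T}$ is sufficient iff $\mathbf{A}\supseteq\mathbf{D}$. Moreover, for all $\mathbf{A}\supseteq\mathbf{T}$ and $\mathbf{Z}\subseteq\mathbf{U}\setminus\mathbf{T}$,*

$$E\,\|p(\mathbf{T}|\mathbf{Z})-p(\mathbf{T}|\mathbf{Z}\cap\mathbf{A})\|\leq 2\,dep(\mathbf{A}).$$

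**Proof:** The expectation equals the distance between $p(\mathbf{T},\mathbf{Z})$ and $p(\mathbf{Z})p(\mathbf{T}|\mathbf{Z}\cap\mathbf{A})$. Both are within $dep(\mathbf{A})$ of $p(\mathbf{T},\mathbf{Z}\cap\mathbf{A})p(\mathbf{Z}\setminus\mathbf{A})$, which proves the inequality. Every superset of $\mathbf{D}$ is sufficient because $\mathbf{D}$ is isolated.

Now let $\mathbf{A}$ be sufficient, and assume first that the nodes have finitely many states. Introduce a group of variables $z_{X,x}$ for each node $X$, and define the polynomials $f_{\mathbf{S}}=\sum_{\mathbf{x}}p(\mathbf{S}=\mathbf{x})\prod_{X\in\mathbf{S}}z_{X,x_X}$. Sufficiency says that

$$f_{\mathbf{U}}\,f_{\mathbf{A}\setminus\mathbf{T}}=f_{\mathbf{A}}\,f_{\mathbf{U}\setminus\mathbf{T}}\tag{1}$$

when all the variables are 0 or 1. In each group, the two sides are homogeneous of the same degree, which is one or two. Such a form is determined by its values on the 0-1 vectors. Applying this group by group shows that equation (1) is a polynomial identity. Since $f_{\mathbf{U}}$ is homogeneous of degree one in each group, each of its factors is homogeneous of degree zero or one in each group. Hence its irreducible factors are the polynomials $f_{\mathbf{S}}$ for the sets $\mathbf{S}$ of some partition of $\mathbf{U}$, and these sets are isolated. If $\mathbf{S}$ meets $\mathbf{T}$, then $f_{\mathbf{S}}$ does not divide $f_{\mathbf{U}\setminus\mathbf{T}}$. So it divides $f_{\mathbf{A}}$ and, thus, $\mathbf{S}\subseteq\mathbf{A}$. Consequently, $\mathbf{D}\subseteq\mathbf{A}$.

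For general nodes, suppose that no set between $\mathbf{T}$ and $\mathbf{A}$ is isolated. Each of these finitely many dependencies is witnessed by a product event. So they all persist, as does sufficiency, when the nodes are suitably discretized. This contradicts the finite case. □

Peña et al. (2006) define the relevant nodes $\mathbf{R}$ through evidence of the form $\mathbf{Z}=\mathbf{z}$ only. We always have $\mathbf{T}\cup\mathbf{R}\subseteq\mathbf{D}$. The inclusion can be strict, but it is an equality under strict positivity and weak transitivity (their Theorem 2), and for strictly positive binary distributions (Geiger and Heckerman 1993).

To find $\mathbf{D}$ with few tests, we need to infer the independence of many sets from that of a few at a time. This is what composition provides. The following theorem shows that an approximate substitute holds in every Markov network with small cliques, with no condition on the state spaces or the size of the potentials. The sets in a partition of the nodes are called clusters.

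**Theorem 2** *Let the nodes be partitioned into at most $r$ clusters. Let $p$ have a density $\exp(\sum_S f_S)$ wrt a product of $\sigma$-finite measures on the clusters, where each $f_S$ is an arbitrary real measurable function of at most $k$ clusters. If the distribution of every $2k$ or fewer clusters is within $\gamma$ of the product of their marginals, then $p$ is within $(8r)^{3k}\gamma^{1/(k+1)}$ of the product $q$ of the marginals of all the clusters.*

The proof removes a small event and then perturbs $q$ until its marginals match those of $p$ exactly. Corrections in this spirit appear in Alon et al. (2003) and Barber et al. (2017).

**Proof:** We may assume that $\gamma>0$ and that the bound is less than 1. All the expectations are wrt $q$. Let $\mathcal{S}$ be the family of sets of at most $k$ clusters, and let $N=|\mathcal{S}|\leq(2r)^k$. Put $\eta=(3N^2\gamma)^{1/(k+1)}$ and $\kappa=6\cdot 2^kN^2\eta$. Then, $9\kappa\leq(8r)^{3k}\gamma^{1/(k+1)}<1$, and we prove that $\|p-q\|\leq 9\kappa$.

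After changing the terms for single clusters, the density of $p$ wrt $q$ is $\rho=e^H$ with $H=\sum_{S\in\mathcal{S}}f_S$. Write $x_S$ for a state of the clusters in $S$, and let $\rho_S=E[\rho|x_S]$. Define

$$g=\sum_{|S|\leq 2k}|\rho_S-1|+\sum_{S\in\mathcal{S}}1_{\{|f_S|>M\}}.$$

The first sum has mean at most $2N^2\gamma$, so we can fix $M$ such that $Eg\leq\eta^{k+1}$. For $S\in\mathcal{S}$, call $x_S$ bad when $E[g|x_S]>\eta^{k+1-|S|}$, and clean when neither it nor any of its restrictions is bad. The empty state is clean. Let $G$ be the event that no $x_S$ is bad. Every $f_S$ is bounded by $M$ on $G$.

Let $x_S$ be clean and let $S'\in\mathcal{S}$. If $S'\subseteq S$, then $x_{S'}$ is not bad. Otherwise, since $q$ is a product and $x_{S\cap S'}$ is not bad, Markov's inequality gives $q(x_{S'}\text{ bad}\,|x_S)\leq\eta^{|S'\setminus S|}\leq\eta$. Moreover,

$$E[\rho\,1_{\{x_{S'}\text{ bad}\}}|x_S]=E[\rho_{S\cup S'}1_{\{x_{S'}\text{ bad}\}}|x_S]\leq\eta+E[g|x_S]\leq 2\eta,$$

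and $|\rho_S-1|\leq\eta$. Summing over $S'$, we obtain for every clean $x_S$ that

$$q(G^c|x_S)\leq N\eta\quad\text{and}\quad|E[(\rho-1)1_G|x_S]|\leq 3N\eta.\tag{2}$$

For an integrable function $e$, let $|e|_*$ be the supremum of $|E[e|x_S]|$ over all $S\in\mathcal{S}$ and $x_S$, and let

$$Pe=\sum_{S\in\mathcal{S}}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E[e|x_{S'}].$$

This is the Hoeffding decomposition of $e$ truncated at order $k$. So $E[Pe|x_S]=E[e|x_S]$ for all $S\in\mathcal{S}$, and $|Pe|\leq 2^kN|e|_*$. Put $e_0=(\rho-1)1_G$ and $e_{i+1}=e_i-1_GPe_i$. These functions vanish outside $G$ and, thus, have mean zero given any state that is not clean. Given a clean state, $E[e_{i+1}|x_S]=E[1_{G^c}Pe_i|x_S]$. By equation (2), $|e_0|_*\leq 3N\eta$ and $|e_{i+1}|_*\leq 2^kN^2\eta|e_i|_*\leq|e_i|_*/2$. Therefore, $u=\sum_iPe_i$ converges uniformly, $|u|\leq\kappa$, and $(\rho-1-u)1_G$ has mean zero given any $x_S$ with $S\in\mathcal{S}$. Since the $f_S$ are bounded on $G$, this function is orthogonal to $H$. Hence,

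$$J:=E[1_G(\rho-1)H]=E[1_GuH]\leq\kappa E[1_G|H|].$$

On the other hand, $(e^H-1)H\geq\min(H^2,|H|)/2$ implies that $E[1_G|H|]\leq\sqrt{2J}+2J$. As $J$ is finite and $\kappa\leq 1/4$, the two inequalities give $J\leq 8\kappa^2$ and $E[1_G|H|]\leq 8\kappa$. Finally, $\|p-q\|=E[(1-\rho)^+]\leq q(G^c)+E[1_G|H|]\leq 9\kappa$. □

Checking the hypothesis of this theorem can take a number of cases exponential in the size of the clusters. We now show that, for distributions of order $k$, it is enough to check a few bounded functions of each cluster.

Let $d=(rs+1)^{k-1}$. For a cluster $B$ with at most $r$ nodes, let $v_B\in\mathbb{R}^d$ list the monomials of its subsets of at most $k-1$ nodes, padded with zeros. One entry of $v_B$ is the constant 1. A normalizer of $B$ consists of a subspace $V\subseteq\mathbb{R}^d$ and a linear map $L:\mathbb{R}^d\to\mathbb{R}^{\dim V}$ that is injective on $V$. It defines

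$$\xi_B=Lv_B,\qquad w_B=\frac{1_{\{v_B\in V\}}}{\max(1,\|\xi_B\|_\infty)},\qquad\psi_B=w_B\,\xi_B.$$

The test functions of $B$ are $1-w_B$, the entries of $\psi_B$, and the products of two entries of $\psi_B$. They take values in $[-1,1]$. The normalizer is $\delta$-balanced when

$$E[1-w_B]\leq\delta\quad\text{and}\quad E[\psi_B\psi_B^\top]\succeq\lambda I,\quad\text{where }\lambda=\frac{\delta}{64d^2}.$$

In words, little probability mass is down-weighted and no direction is left with a tiny scale.

**Theorem 3** *Let $p$ be a distribution of order $k$ for at most $r$ nodes, which are partitioned into clusters with $\delta$-balanced normalizers. Suppose that*

$$\Big|E\prod_ih_i-\prod_iEh_i\Big|\leq\delta^{k+1}\tag{3}$$

*whenever $h_1,h_2,\ldots$ are test functions of at most $2k$ distinct clusters, one for each. Then, $p$ is within $(8rd)^{4k}\delta$ of a distribution in which the clusters are mutually independent.*

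**Proof:** We may assume that $(8rd)^{4k}\delta<1$. Put $y_B=1-w_B$, $W=\prod_Bw_B$ and $\zeta=EW\geq 1-r\delta\geq 3/4$. Let $\nu$ be the distribution with density $W/\zeta$ wrt $p$, and let $q$ be the product of its marginals on the clusters. Then, $\|p-\nu\|\leq 1-\zeta\leq r\delta$, and it remains to bound $\|\nu-q\|$. Expectations without a subscript are wrt $p$.

We first prove that the weights create almost no dependence. Let $S$ be a non-empty set of at most $k$ clusters, and let $g_B$ be an entry of $\psi_B$ for each $B\in S$. By Bonferroni's inequalities,

$$\Big|\prod_{B\notin S}w_B-\sum_{|J|\leq k}(-1)^{|J|}\prod_{B\in J}y_B\Big|\leq\sum_{|J|=k+1}\prod_{B\in J}y_B,$$

where $J$ ranges over sets of clusters outside $S$. The sum on the left has at most $r^k$ terms, and equation (3) applies to each of them multiplied by $\prod_{B\in S}g_B$. The sum on the right has mean at most $2(r\delta)^{k+1}$ under $p$, and at most $(r\delta)^{k+1}$ under the product of the marginals of $p$. Therefore,

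$$\Big|E\Big[\prod_{B\in S}g_B\prod_{B\notin S}w_B\Big]-\prod_{B\in S}Eg_B\prod_{B\notin S}Ew_B\Big|\leq\eta:=4(r\delta)^{k+1}.\tag{4}$$

By multilinearity, this also holds for $g_B=\theta_B^\top\psi_B$ with $\|\theta_B\|_1\leq 1$.

We next center the interactions. A product of entries of $\xi_B$ from distinct clusters is $\nu$-integrable, because it becomes bounded when multiplied by $W$. For each $B$, choose an orthogonal basis $\theta_{B,1},\theta_{B,2},\ldots$ of $\{\theta:E_\nu[\theta^\top\xi_B]=0\}$ whose vectors have Euclidean length $d^{-1/2}$, and let $f_{B,j}=\theta_{B,j}^\top\xi_B$. Where $w_B>0$, every entry of $v_B$ is a linear function of $\xi_B$, and so it is a constant plus a linear combination of the $f_{B,j}$. Every monomial in $H$ that meets two or more clusters is a product of such entries. Hence $\nu$ and $q$ are equivalent, and

$$\log\frac{d\nu}{dq}=H_0+\sum_Ba_B,\qquad H_0=\sum_Fc_FF.\tag{5}$$

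Here $a_B$ is a real function of $B$, and $F$ ranges over the products $\prod_{B\in S}f_{B,j_B}$ with $2\leq|S|\leq k$. There are at most $N=(rd)^k$ such products. Let $g_B=w_Bf_{B,j_B}$. Equation (4) with $S=\{B\}$ gives $|Eg_B|\leq 2\eta$, because its first term is $\zeta E_\nu f_{B,j_B}=0$. Equation (4) with a general $S$ then gives

$$|E_\nu F|\leq 3\eta/\zeta\leq 6\eta\quad\text{for all }F.\tag{6}$$

The functions $a_B$ are integrable under $\nu$. To see this, take a product event $K$ of the other clusters with $q(K)>0$ on which their functions $a_{B'}$ are bounded. By Jensen's inequality,

$$1=E_q[d\nu/dq\,|B]\geq q(K)\exp\big(a_B+E_q[H_0|B,K]-\text{const}\big).$$

Since $H_0$ is $q$-integrable, so is the positive part of $a_B$. The negative part of $\log(d\nu/dq)$ is always $\nu$-integrable and, thus, equation (5) shows that the negative parts of the $a_B$ are integrable too.

We now construct bounded functions dual to the $f_{B,j}$. Let $\Gamma_B=E_\nu[\psi_B\xi_B^\top]=\zeta^{-1}E[\psi_B\psi_B^\top\prod_{B'\neq B}w_{B'}]$. By equation (3),

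$$\Gamma_B\succeq E\Big[\psi_B\psi_B^\top\Big(1-\sum_{B'\neq B}y_{B'}\Big)\Big]\succeq\big((1-r\delta)\lambda-rd\,\delta^{k+1}\big)I\succeq\frac{\lambda}{2}I.$$

Let $u_{B,j}$ be $d\,\theta_{B,j}^\top\Gamma_B^{-1}\psi_B$ minus its mean under $\nu$. Then, $E_\nu[u_{B,j}f_{B,j'}]$ is 1 if $j=j'$ and 0 otherwise, and $|u_{B,j}|\leq\Lambda:=4d/\lambda=256d^3/\delta$.

Finally, we use the fact that $\nu$ minimizes $KL(\pi\|q)-E_\pi H_0$ among the distributions $\pi$ with its marginals (Csiszár 1975). If $H_0=0$, then $\nu=q$. Otherwise, let $F^*=\prod_{B\in S}f_{B,j_B}$ be a product with the largest coefficient in absolute value, and call this value $c$. Put

$$u=\mathrm{sign}(c_{F^*})\prod_{B\in S}u_{B,j_B},\qquad t=6N\eta.$$

We claim that $\|\nu-q\|\leq t\Lambda^k$, and may assume that $t\Lambda^k\leq 1$. Then, $1+tu$ is the density wrt $q$ of a distribution $\pi$ with the same marginals on the clusters as $\nu$. It satisfies $E_\pi F=0$ for $F\neq F^*$, $E_\pi H_0=tc$, and $KL(\pi\|q)\leq E_q[(tu)^2]\leq t^2\Lambda^{2k}$. By equation (5),

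$$0\leq KL(\pi\|\nu)=KL(\pi\|q)-E_\pi H_0-\sum_BE_\nu a_B.$$

Combining this with equations (5) and (6),

$$KL(\nu\|q)=E_\nu H_0+\sum_BE_\nu a_B\leq 6N\eta c-tc+t^2\Lambda^{2k}=t^2\Lambda^{2k}.$$

The unknown coefficient $c$ has cancelled, and the claim follows. Altogether,

$$\|p-q\|\leq r\delta+24\cdot 256^kr^{2k+1}d^{4k}\delta\leq(8rd)^{4k}\delta.\qquad\square$$

Balanced normalizers can be computed from any database. The existence of the weights in the next proof is due to Cohen et al. (2015). To find them in a time that does not depend on the data, we adapt the scaling technique of Linial et al. (2000) and Dadush and Ramachandran (2024).

**Theorem 4** *Let $0<\delta<1$ and $m\geq 8d^2/\delta$. For any cluster $B$ with at most $r$ nodes, a normalizer with $\hat E[1-w_B]\leq\delta/2$ and $\hat E[\psi_B\psi_B^\top]\succeq 2\lambda I$ can be computed with $m^{O(1)}$ operations.*

**Proof:** Let $v_1,\ldots,v_m$ be the values of $v_B$ in the database, and put $\alpha=8d^2/(\delta m)$. Given weights $z_i\in[0,1]$, let $M=\sum_iz_iv_iv_i^\top$. The score of the $i$-th case is $z_iv_i^\top M^+v_i$, where $M^+$ is the pseudoinverse. The scores lie in $[0,1]$ and add up to the rank of $M$.

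Suppose that no score exceeds $\alpha$ and that at most $4d^2/\alpha=\delta m/2$ weights differ from 1. Let $V$ be the range of $M$, and choose $L$ such that $I/\alpha\succeq LML^\top\succeq I/(4\alpha)$. Then, $z_i\|Lv_i\|_2^2\leq 1$ and, thus, $w_B^2\geq z_i$ in the $i$-th case. Consequently, $\hat E[1-w_B]\leq\delta/2$ and $\hat E[\psi_B\psi_B^\top]\succeq LML^\top/m\succeq 2\lambda I$.

To find such weights, start with $z_i=1$ for all $i$. We maintain the invariant that every case with $0<z_i<1$ has score at least $\alpha/2$. At most $2d/\alpha$ cases have such a score. So, as long as some score exceeds $\alpha$, there is an interval $(a,a+g)\subseteq[\alpha/2,\alpha]$ of length $g=\alpha^2/(4d)$ that contains no score. Let $J$ be the set of cases with score at least $a+g$, and take one of the following two steps.

If the vectors of weight 1 outside $J$ do not span the range of $M$, then set to zero the weights in $J$ and all the weights below 1. This step lowers the rank of $M$, so it is taken at most $d$ times. It zeroes at most $2d/\alpha$ positive weights.

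Otherwise, multiply the weights in $J$ by some $t\in(0,1)$. No score in $J$ increases, no other score decreases, and the sum of all the scores is unchanged. Choose $t$ such that the total score of $J$ falls by an amount $x\in[g/4,g/2]$. This preserves the invariant and lowers the sum of the squared scores by at least $2x(g-x)\geq g^2/4$. So this step is taken at most $4d/g^2$ times in a row. When the process ends, at most $2d^2/\alpha+2d/\alpha\leq 4d^2/\alpha$ weights differ from 1.

It remains to find $t$. Write $M=M_0+M_J$, where $M_J$ is the contribution of $J$, and work in a basis of the range of $M$. Then,

$$\det(M_0+tM_J)=\sum_jc_jt^j=c_0\prod_j(1+t/\rho_j)$$

with $0<\rho_1\leq\rho_2\leq\cdots$, and the total score of $J$ is $h(t)=\sum_jt/(t+\rho_j)$. Note that $h(0)=0$ and $h(1)>\alpha>g$. The $c_j$ can be computed by interpolation. Since $c_j\rho_1\cdots\rho_j/c_0\in[1,2^d]$, the ratio $c_{j-1}/c_j$ is within a factor $2^d$ of $\rho_j$. Put $\kappa=g/(4d)$, and form the grid of all the points $(c_{j-1}/c_j)(1+\kappa)^i$ with $i$ an integer and $(1+\kappa)^{|i|}\leq 2^{d+2}/\kappa$. Between consecutive points of the grid, with $0$ and $\infty$ added, each term of $h$ changes by at most $\kappa$. So $h$ changes by at most $g/4$, and some point of the grid is a valid $t$.[1] □

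[1] For rational data, the computation also takes polynomially many bit operations. The invariant and the spanning condition keep the positive weights above the reciprocal of an exponential in the input length. The grid points can be rounded to $O(\log(1/\kappa))$ significant bits, and the slack in the choice of $L$ allows square roots to be replaced by powers of two.

We can now state the method. Given $k$, $r$ and $0<\varepsilon<1$, put

$$\delta=\frac{\varepsilon}{4(8rd)^{4k}},\qquad\tau=\frac{\delta^{k+1}}{16k}.$$

A cluster is active when it has at most $r$ nodes, and every active cluster receives the normalizer of Theorem 4. First, make each node a cluster. Second, look for $j$ distinct active clusters, $2\leq j\leq 2k$, and a test function $h_i$ of each such that, for every split of $\{1,\ldots,j\}$ into two non-empty parts $I$ and $I'$, the sample covariance of $\prod_{i\in I}h_i$ and $\prod_{i\in I'}h_i$ exceeds $5\tau$ in absolute value. Merge these clusters, and repeat this step until no such choice exists. Finally, return the union $\hat{\mathbf{D}}$ of the clusters that meet $\mathbf{T}$. The following theorem is our main result.

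**Theorem 5** *There is an absolute constant $C$ such that, if*

$$m\geq C\,\tau^{-2}\big(k^2d^4+kr\log n+\log(1/\beta)\big),$$

*then the method takes $n^{2k+1}m^{O(1)}$ operations and, for any $p$, the following statements hold with probability at least $1-\beta$.*

*(i) $\hat{\mathbf{D}}\subseteq\mathbf{A}$ for every $\mathbf{A}\supseteq\mathbf{T}$ with $dep(\mathbf{A})\leq\tau$. In particular, $\hat{\mathbf{D}}\subseteq\mathbf{D}$.*

*(ii) If $|\mathbf{D}|\leq r$ and $p(\mathbf{D})$ has order $k$, then $dep(\hat{\mathbf{D}})\leq\varepsilon$. More generally, this holds if $p$ is within $\tau/4$ of a distribution $p^\circ$ in which some set $\mathbf{A}\supseteq\mathbf{T}$ with at most $r$ nodes is isolated and $p^\circ(\mathbf{A})$ has order $k$.*

**Proof:** There are fewer than $n$ merges. Each search examines at most $n^{2k}$ tuples of clusters and, for each, at most $4^k(d+1)^{4k}\leq m$ covariances. Together with Theorem 4, this gives the runtime.

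Let $\mathcal{H}$ be the set of all the products of test functions of at most $2k$ disjoint sets of at most $r$ nodes, under arbitrary normalizers. There are at most $((n+1)^r(d+1)^2)^{2k}$ ways to choose the sets and which test function of each is used. Once these are fixed, a product $h$ is specified by two matrices per set, namely $L$ and a matrix with kernel $V$. So the events $\{h>t\}$ are indexed by $O(kd^2)$ parameters and, given the vectors $v_B$, are decided with $O(kd^2)$ arithmetic operations and comparisons. Hence their VC dimension is $O(k^2d^4)$. A union bound and integration over $t\in[-1,1]$ show that, with probability at least $1-\beta$,

$$|\hat Eh-E_ph|\leq\tau/2\quad\text{for all }h\in\mathcal{H}.$$

Assume this from now on. Then, the sample means are within $\tau$ and the sample covariances within $3\tau$ of their values under $p$, and also under any $p^\circ$ within $\tau/4$ of $p$.

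Let $dep(\mathbf{A})\leq\tau$. We prove by induction that every cluster lies inside or outside $\mathbf{A}$. If a tuple has clusters of both kinds, then split it accordingly. The covariance for this split is at most $2\tau$ in absolute value under $p$ and, thus, at most $5\tau$ in the database. So the tuple is not merged. This proves (i).

Now let $p^\circ$ and $\mathbf{A}$ be as in (ii). The same argument under $p^\circ$ shows that $\mathbf{A}$ is a union of final clusters. These clusters are active, and $\hat{\mathbf{D}}$ is a union of some of them. Their normalizers are $\delta$-balanced under $p^\circ$ by Theorem 4, because $\tau\leq\delta/2$ and $d\tau\leq\lambda$. Since the method has stopped, any test functions $h_1,\ldots,h_j$ of $2\leq j\leq 2k$ of these clusters admit a split whose covariance under $p^\circ$ is at most $8\tau$ in absolute value. By induction on $j$,

$$\Big|E_{p^\circ}\prod_ih_i-\prod_iE_{p^\circ}h_i\Big|\leq 8\tau(j-1)\leq\delta^{k+1}.$$

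By Theorem 3, $p^\circ(\mathbf{A})$ is within $\varepsilon/4$ of a distribution $q$ in which these clusters are mutually independent. Then, $\hat{\mathbf{D}}$ is isolated in $q\,p^\circ(\mathbf{U}\setminus\mathbf{A})$, which is within $\varepsilon/4+\tau/4\leq\varepsilon/3$ of $p$. Consequently, $dep(\hat{\mathbf{D}})\leq\varepsilon$. □

By Theorem 1, the output in case (ii) answers every query with mean error at most $2\varepsilon$, however many nodes the query conditions on. No lower bound on the strength of the dependencies is needed for this. If $\varepsilon<dep(\mathbf{A})$ for all $\mathbf{T}\subseteq\mathbf{A}\subsetneq\mathbf{D}$, then $\hat{\mathbf{D}}=\mathbf{D}$. These finitely many numbers are positive, so the method is consistent when $\varepsilon$ decreases slowly with $m$. If $p$ has order $k$, then $r=n$ is always admissible. With this choice, checking whether $\hat{\mathbf{D}}=\mathbf{T}$ distinguishes $dep(\mathbf{T})\leq\tau$ from $dep(\mathbf{T})>\varepsilon$. This is a polynomial-time test for the independence of two complementary sets of nodes that is valid at all parameter values.

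The theorem also applies to connected models in two ways. First, let $p$ have order $k$ and let some $\mathbf{A}\supseteq\mathbf{T}$ with at most $r$ nodes have $dep(\mathbf{A})\leq\tau/8$. The distributions $p(\mathbf{A}|\mathbf{U}\setminus\mathbf{A}=\mathbf{x})$ have order $k$, and their mean distance to $p(\mathbf{A})$ is $dep(\mathbf{A})$. So one of them, multiplied by $p(\mathbf{U}\setminus\mathbf{A})$, can serve as $p^\circ$. Second, if all the queries include a state $\mathbf{c}$ of some discrete context nodes $\mathbf{C}$, then the method can be run on the cases with $\mathbf{C}=\mathbf{c}$. Different contexts need not have the same independencies.

## 4 DISCUSSION ON THE ASSUMPTIONS

Apart from the bound $r$, our one assumption is that $p(\mathbf{D})$ has order $k$ or is very close to a distribution that does. Regular Gaussian distributions and Ising models have order 2. With indicator features, a strictly positive finite-state Markov network with cliques of at most $k$ nodes has order $k$, and so does a strictly positive Bayesian network with at most $k-1$ parents per node. Zeros in the potentials or tables are covered too, because such distributions are limits of strictly positive ones.

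A CG distribution has a density $\exp(g(i)+h(i)^\top y-y^\top K(i)y/2)$, where $i$ and $y$ are the states of the discrete and continuous nodes (Lauritzen and Wermuth 1989). It has order $k$ if $g$, $h$ and $K$ are sums of functions of at most $k$, $k-1$ and $k-2$ discrete nodes, respectively. In particular, Theorem 5 applies to every CG distribution with $k=c+2$, where $c$ is the number of discrete nodes in $\mathbf{D}$.

The order is conserved under selection bias that instantiates some nodes or reweights each node separately. Hiding irrelevant nodes is harmless, and hiding continuous nodes in a CG distribution gives another CG distribution. Hiding relevant discrete nodes can raise the order arbitrarily, and we make no claim in that case.

Some bound on the order is unavoidable. Let $\mathbf{U}$ consist of a target $T$ and $r-1$ fair coins. If $T$ is another fair coin, then statement (i) requires the output $\{T\}$. If $T$ is a randomly chosen Boolean function of the coins, then $dep(\{T\})$ is close to $1/2$ with high probability, and the conclusion of (ii) excludes this output. The two databases look alike until a state of the coins is repeated, which takes on the order of $2^{r/2}$ cases. A runtime of $n^{\Omega(k)}$ also seems unavoidable, because a noisy parity of $k-1$ out of $n$ coins has order $k$, and no algorithm is known to find it in time $n^{o(k)}$ (see Klivans and Meka 2017).

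One may wonder whether clusters are needed, or whether it would do to test more than two nodes at a time. The following theorem shows that such tests can require exponentially many cases, even for binary nodes with pairwise interactions.

**Theorem 6** *For all $\ell,b\geq 1$ there are two distributions for $O(\ell b)$ binary nodes, both limits of Ising models, such that their marginals on any $\ell$ nodes are within $2^{-b}$, while $dep(\{T\})$ is $1/2$ in one of them and $0$ in the other.*

**Proof:** Let $T$ be uniform on $\{0,1\}$ and let $A_1,\ldots,A_\ell$ be uniform on $\{0,\ldots,2^b-1\}$, all independent. Let $S=T+\sum_iA_i$. The nodes are $T$ and the binary digits of $A_1,\ldots,A_\ell$ and $S$. Let $p$ be their distribution, and let $p'=p(T)p(\mathbf{U}\setminus\{T\})$. Since $T$ is a function of the other nodes, $dep(\{T\})=1/2$ in $p$.

Let $Y=S-\sum_iA_i$, viewed as a linear function of the nodes. Then, $p$ and $p'$ are uniform on the zeros of $(Y-T)^2$ and $Y(Y-1)$, respectively. Each of these is a quadratic function $Q$ that is non-negative on all the states. So each distribution is the limit of the Ising models proportional to $e^{-cQ}$ as $c\to\infty$.

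The marginals of $p$ and $p'$ coincide on the sets without $T$. A set of $\ell$ nodes with $T$ contains no digit of some $A_i$. The distributions of $A_i$ and $A_i+1$ are at distance $2^{-b}$. Therefore, the distributions of the rest of the set given $T=0$ and given $T=1$ are within $2^{-b}$, which proves the claim. □

## 5 AN EXAMPLE

We illustrate the method with a variant of the CG distribution that Peña et al. (2006) use to show that composition can fail. Let $T$ be uniform on $\{-1,1\}$. Given $T$, let $(Y_1,Y_2)$ be Gaussian with zero means, unit variances and correlation $T/2$. The nodes are $T$, $X_1=Y_1$, an independent standard Gaussian $X_2$, and $X_3=X_2+\eta Y_2$ with $0<\eta\leq 1$, together with any number of nodes independent of these four. Then, $\mathbf{D}=\{T,X_1,X_2,X_3\}$, and $p(\mathbf{D})$ has order 3 with each node as its own feature.

The target is independent of every single node, so a chain of pairwise dependencies never starts. Testing triples of nodes is of little help, because the dependence of $T$ on any two nodes vanishes as $\eta\to 0$. For small $\eta$, our method begins by merging $X_2$ and $X_3$, which are nearly equal. The monomials of the new cluster span $Y_2=(X_3-X_2)/\eta$, and its normalizer brings this direction to the same scale as the others. Now $E[TY_1Y_2]=1/2$ while each factor has mean zero, so all three splits of $\{T\}$, $\{X_1\}$ and $\{X_2,X_3\}$ show a dependence.

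Theorem 5 makes this precise. Any $\mathbf{A}$ with $\{T\}\subseteq\mathbf{A}\subsetneq\mathbf{D}$ either separates $X_2$ from $X_3$ or splits the triple $(T,Y_1,Y_2)$. So $dep(\mathbf{A})$ is bounded away from zero uniformly in $\eta$, and the method returns $\mathbf{D}$ with high probability from $O(\log n)$ cases, however small $\eta$ is.

## 6 CONCLUSIONS

We have shown that, in every model of bounded order, a domain that answers all the queries about the targets can be identified in polynomial time, from a number of cases that depends only logarithmically on the number of irrelevant nodes and not at all on the parameters. Composition does not have to be assumed, because bounded order implies a substitute for it (Theorems 2 and 3). This provides the method for CG distributions that Peña et al. (2006) ask for, subject to a bound on the order that cannot be dropped.

Our bounds are polynomial, but their exponents are far too large to guide practice, and we do not know the optimal ones. We also do not know whether $2k$ can be lowered to $k$ in Theorems 2 and 3. Continuous context nodes and hidden relevant discrete nodes remain to be treated.

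**References**

Alon, N., Goldreich, O., Mansour, Y.: Almost k-Wise Independence versus k-Wise Independence. Information Processing Letters 88 (2003) 107-110.

Barber, B., Kühn, D., Lo, A., Montgomery, R., Osthus, D.: Fractional Clique Decompositions of Dense Graphs and Hypergraphs. Journal of Combinatorial Theory B 127 (2017) 148-186.

Bresler, G.: Efficiently Learning Ising Models on Arbitrary Graphs. In Proceedings of the Forty-Seventh ACM Symposium on Theory of Computing (2015) 771-782.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform Sampling for Matrix Approximation. In Proceedings of the Sixth Conference on Innovations in Theoretical Computer Science (2015) 181-190.

Csiszár, I.: I-Divergence Geometry of Probability Distributions and Minimization Problems. Annals of Probability 3 (1975) 146-158.

Dadush, D., Ramachandran, A.: Strongly Polynomial Frame Scaling to High Precision. arXiv:2402.04799 (2024).

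Daskalakis, C., Dikkala, N., Kamath, G.: Testing Ising Models. IEEE Transactions on Information Theory 65 (2019) 6829-6852.

Daskalakis, C., Kandiros, V., Yao, R.: Estimating Ising Models in Total Variation Distance. arXiv:2511.21008 (2025).

Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001).

Geiger, D., Heckerman, D.: Dependence and Relevance: A Probabilistic View. Manuscript (1993). Available as arXiv:1611.02126.

Goldberg, P. W., Jerrum, M. R.: Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. Machine Learning 18 (1995) 131-148.

Klivans, A., Meka, R.: Learning Graphical Models Using Multiplicative Weights. In Proceedings of the Fifty-Eighth IEEE Symposium on Foundations of Computer Science (2017) 343-354.

Kuang, Z., Geng, S., Page, D.: A Screening Rule for ℓ1-Regularized Ising Model Estimation. In Advances in Neural Information Processing Systems 30 (2017).

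Lauritzen, S. L., Wermuth, N.: Graphical Models for Associations between Variables, Some of Which Are Qualitative and Some Quantitative. Annals of Statistics 17 (1989) 31-57.

Linial, N., Samorodnitsky, A., Wigderson, A.: A Deterministic Strongly Polynomial Algorithm for Matrix Scaling and Approximate Permanents. Combinatorica 20 (2000) 545-568.

Mazumder, R., Hastie, T.: Exact Covariance Thresholding into Connected Components for Large-Scale Graphical Lasso. Journal of Machine Learning Research 13 (2012) 781-794.

Nilsson, R., Peña, J. M., Björkegren, J., Tegnér, J.: Consistent Feature Selection for Pattern Recognition in Polynomial Time. Journal of Machine Learning Research 8 (2007) 589-612.

Peña, J. M., Nilsson, R., Björkegren, J., Tegnér, J.: Identifying the Relevant Nodes Without Learning the Model. In Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence (2006). Available as arXiv:1206.6847.

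Risteski, A., Vuong, T.-D.: A Computational Phase Transition for Learning-to-Sample from Ising Models. arXiv:2605.24752 (2026).

Santhanam, N. P., Wainwright, M. J.: Information-Theoretic Limits of Selecting Binary Graphical Models in High Dimensions. IEEE Transactions on Information Theory 58 (2012) 4117-4134.
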